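# Sum-of-Squares Relaxations for Training Two-Layer ReLU Networks Become Tight at Level Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a wide two-layer ReLU network with weight decay is equivalent to a completely positive program. Parrilo's sum-of-squares hierarchy relaxes this program to a sequence of semidefinite programs. We ask whether a fixed level becomes tight as the number of data points grows. In every input dimension $d\ge2$, for input distributions that reach all directions up to sign, this happens exactly from level two on. At levels zero and one, the limiting approximation ratio can be arbitrarily small, even for noiseless scalar labels. We also show that level zero trains a network whose activation is the projection onto a learned self-dual cone. Unlabeled inputs therefore never tighten level zero, whereas they drive the gap of level two to zero on every dataset.

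## 1 Introduction

Convex relaxations give certified lower bounds on the training loss of neural networks. Prakhya, Birdal and Yurtsever (2025) wrote the training of wide two-layer ReLU networks as a completely positive program and relaxed it to a semidefinite program, SDP-NN. They measured approximation ratios of at least 76.9% on datasets of 25 and 60 points. They also observed that SDP-NN is level zero of the sum-of-squares (SoS) hierarchy.

In this paper, we ask what happens to these relaxations when there is more data. The order of the completely positive cone grows with the sample, and no level describes that cone exactly from order five on (Dickinson et al., 2013). This suggests that the level must grow as well. On the other hand, every new input adds constraints that tie its ReLU variables to the same weight vector. We determine when the second effect wins.

Our contributions are as follows:

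- We identify the model that SDP-NN trains. It is a two-layer network in which the non-negative orthant is replaced by an arbitrary self-dual cone (Theorem 1).
- We round every feasible point of level two to a ReLU network. The error decays as a power of the covering radius of the input directions. Neither the level nor the exponent depends on the dimension (Theorem 2).
- We show that level two is the exact threshold. For labels generated by a network, its approximation ratio tends to one, while those of levels zero and one can stay arbitrarily close to zero (Theorem 3).

## 2 Background

Let $X\in\mathbb R^{n\times d}$ have nonzero rows $x_i$, with $d\ge2$. The rows in a set $I\subseteq\{1,\dots,n\}$ carry labels $y_i\in\mathbb R^c$, collected in a matrix $Y\neq0$. Unless stated otherwise, all rows are labeled. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Training problem).** The network $\psi(x)=\sum_j(x\cdot u_j)_+v_j$ has *penalty* $\frac12\sum_j(|u_j|^2+|v_j|^2)$. For $\gamma>0$, OPT is the infimum, over all widths and weights, of $\sum_{i\in I}|\psi(x_i)-y_i|^2$ plus $\gamma$ times the penalty.

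Prakhya et al. (2025, Theorems 1 and 2) proved that allowing infinite width leaves OPT unchanged, and that OPT is the value of

$$
\begin{aligned}
\min_{\Lambda\succeq0}\quad&\|\Lambda_{\alpha_Iv}-Y\|_F^2+\tfrac\gamma2(\operatorname{tr}\Lambda_{uu}+\operatorname{tr}\Lambda_{vv})\\
\text{s.t.}\quad&\operatorname{tr}\Lambda_{\alpha\beta}+\operatorname{tr}(M\Lambda M^\top)=0,\qquad \Lambda_{zz}\in\mathcal{CP}.
\end{aligned}\tag{CP-NN}
$$

The blocks of $\Lambda$ are indexed by $\alpha,\beta\in\mathbb R^n$, $u\in\mathbb R^d$ and $v\in\mathbb R^c$. Here $z=(\alpha,\beta)$, $M=[-I_n\ \ I_n\ \ X\ \ 0]$, and $\mathcal{CP}$ is the completely positive cone. The variables $\alpha$ and $\beta$ stand for the positive and negative parts of $Xu$.

**Definition 2 (SoS cones).** A *level-$r$ functional* is a linear functional $L$ on homogeneous polynomials of degree $r+2$ in $z$ that is non-negative on every product of a monomial and a square. The cone $\mathcal C_r$ consists of the matrices $L(N^rzz^\top)$, where $N=\sum_kz_k$ and $L$ is a level-$r$ functional.

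These are the duals of Parrilo's cones (Parrilo, 2000; Zuluaga et al., 2006). They satisfy $\mathcal C_0\supseteq\mathcal C_1\supseteq\dots\supseteq\mathcal{CP}$, and $\mathcal C_0$ is the doubly non-negative cone.

**Definition 3 (Approximation ratio).** *Level $r$* is (CP-NN) with $\mathcal C_r$ in place of $\mathcal{CP}$. Its value is $\mathrm{SDP}_r$, and its approximation ratio is $\mathrm{AR}_r=\mathrm{SDP}_r/\mathrm{OPT}\le1$.

## 3 Level Zero Trains Cone Networks

A cone $K\subseteq\mathbb R^m$ is *self-dual* if it equals $K^*=\{a:a\cdot b\ge0\text{ for all }b\in K\}$. The Euclidean projection $\Pi_K$ is non-expansive and positively homogeneous. For $K=\mathbb R^m_+$, it is the ReLU.

**Lemma 1.** *Let $U\in\mathbb R^{m\times d}$ and $a_i,b_i\in\mathbb R^m$ for $1\le i\le n$. The following are equivalent.*

1. *All inner products among these $2n$ vectors are non-negative, $a_i\cdot b_i=0$, and $a_i-b_i=Ux_i$.*
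2. *Some self-dual cone $K$ satisfies $a_i=\Pi_K(Ux_i)$ and $b_i=\Pi_K(-Ux_i)$ for all $i$.*

*Proof.* For self-dual $K$, Moreau's (1962) theorem states that $w=\Pi_K(w)-\Pi_K(-w)$ is the unique representation of $w$ as a difference of orthogonal elements of $K$. It therefore suffices to place the vectors of condition 1 in a self-dual cone, as in Barker and Foran (1976). By Zorn's lemma, they lie in a maximal set $K$ with pairwise non-negative inner products. Then $K\subseteq K^*$. Any element of $K^*$ could be added to $K$, so $K=K^*$. ∎

**Theorem 1 (Cone formulation).** *With the infimum taken over all widths $m$, self-dual cones $K\subseteq\mathbb R^m$, and matrices $U,V$,*

$$\mathrm{SDP}_0=\inf\ \sum_{i\in I}|V\Pi_K(Ux_i)-y_i|^2+\frac\gamma2\big(\|U\|_F^2+\|V\|_F^2\big).$$

*In particular, $\mathrm{SDP}_0$ does not depend on the unlabeled inputs.*

*Proof.* Write $\Lambda$ as the Gram matrix of vectors $a_i,b_i$, the columns of $U$, and the rows of $V$. The constraints of level zero are then exactly condition 1 of Lemma 1. ∎

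## 4 Level Two Trains ReLU Networks

Put $\hat x_i=x_i/|x_i|$, $\hat x_{-i}=-\hat x_i$ and $\lambda_i=|x_i|/\sum_j|x_j|$. The covering radius and the conditioning of the inputs are

$$h=\max_{|\theta|=1}\ \min_{1\le|i|\le n}|\theta-\hat x_i|,\qquad \kappa=\lambda_{\min}\Big(\sum_{i=1}^n\lambda_i\hat x_i\hat x_i^\top\Big).$$

**Theorem 2 (Rounding).** *There is a constant $C_d$ with the following property. Suppose $\kappa>0$, and let $\varepsilon=C_d\kappa^{-2}h^{1/320}$. For every $\Lambda$ feasible at level two, there are $w_1,\dots,w_{2n}\in\mathbb R^d$ with $\sum_k|w_k|^2\le\operatorname{tr}\Lambda_{uu}$ and*

$$\Big|\Lambda_{\alpha_i\alpha_j}-\sum_k(x_i\cdot w_k)_+(x_j\cdot w_k)_+\Big|\le\varepsilon\,|x_i||x_j|\operatorname{tr}\Lambda_{uu}\quad\text{for all }i,j.\tag{1}$$

*Moreover, with $\rho=\frac12(\operatorname{tr}\Lambda_{uu}+\operatorname{tr}\Lambda_{vv})$, some ReLU network $\psi$ of penalty at most $\rho$ satisfies*

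$$\|\psi(X_I)-\Lambda_{\alpha_Iv}\|_F\le\sqrt\varepsilon\,\rho\,\|X_I\|_F.\tag{2}$$

*Consequently, for every output dimension and all labels,*

$$\mathrm{AR}_2\ \ge\ \big(1+\sqrt\varepsilon\,\|X_I\|_F\|Y\|_F/\gamma\big)^{-2}.\tag{3}$$

*Proof sketch.* If the origin lies in the convex hull of three inputs, their ReLUs are never active together. Level two can derive this fact. It follows that quadratic identities among the absolute values $|x\cdot u|$, for $x$ in one plane, nearly hold under $L$.

The Fourier transform of $x\mapsto|x\cdot u|$ is concentrated on the line through $u$. Squares of windowed Fourier coefficients therefore form an approximate partition of unity that localizes the direction of $u$. These coefficients are *linear* in the variables $z$, so sharper localization costs no extra degree. By rotation invariance, the partition identity is an average of planar identities, and so it holds approximately under $L$.

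Reweighting $L$ by one of these squares gives a cone network. On average its matrix $U$ has nearly rank one, and a cone network of rank one is a pair of ReLU neurons. Appendix A gives the full proof. ∎

### 4.1 The Large-Sample Regime

**Definition 4 (Admissible inputs and teachers).** A distribution $P$ on $\mathbb R^d\setminus\{0\}$ is *admissible* if it has a finite second moment and gives positive probability to every nonempty open cone invariant under $x\mapsto-x$. A *teacher* is a function $\psi_\mu(x)=\int(x\cdot\theta)_+\,d\mu(\theta)$ that is not $P$-almost surely zero, where $\mu$ is an $\mathbb R^c$-valued measure on the sphere with finite total variation $\|\mu\|$.

Nondegenerate Gaussian inputs are admissible, with or without an appended constant coordinate for the bias. For i.i.d. admissible inputs, $h\to0$ and $\kappa$ has a positive limit, almost surely. Thus (3) gives the following.

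**Corollary 1.** *$\mathrm{AR}_2\to1$ almost surely in each of these settings:*

1. *The labeled data and $\gamma$ are arbitrary and fixed, and the number of unlabeled i.i.d. Gaussian inputs tends to infinity.*
2. *The pairs $(x_i,y_i)$ are i.i.d., the inputs are admissible, $0<\mathbb E|y_1|^2<\infty$, and $\gamma$ is proportional to $n\to\infty$.*

The next theorem treats a fixed $\gamma$ and labels generated by a network. This is the setting of the *Random* experiment of Prakhya et al. (2025).

**Theorem 3 (Threshold).** *Fix $d\ge2$, $\gamma>0$ and an admissible $P$. Draw $n\to\infty$ i.i.d. inputs from $P$ and label them by a teacher.*

1. *For every teacher and every $r\ge2$, $\mathrm{AR}_r\to1$ almost surely.*
2. *There are a constant $C_P$ and scalar teachers $\psi_k$, $k\ge2$, for which, almost surely,*
$$\limsup_n\mathrm{AR}_0\le\limsup_n\mathrm{AR}_1\le C_P\frac{\sqrt{\log k}}{k}.$$

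The teacher $\psi_k$ oscillates at frequency $2k$. A ReLU network pays for its second derivative, which is of order $k^2$. Up to a logarithm, level one pays only for its first derivative. The proof is in Appendix B.

## 5 Related Works

**Convex optimization for ReLU training.** The exact formulations of Pilanci and Ergen (2020) and Sahiner et al. (2021) enumerate activation patterns. Wang and Pilanci (2023) proved hardness of approximation and gave guarantees for structured data. Kim and Pilanci (2024) bounded the loss from sampling patterns on random data. Bach (2017, Section 6.1) observed that semidefinite relaxations of the neuron selection step yield Lipschitz functions of the input and scale like that larger class. This anticipates the weakness of level zero. Theorem 1 describes that level exactly, and Theorem 3 shows that the weakness persists for precisely one more level. Cone projections were proposed as activations by Li et al. (2023), for reasons of expressivity.

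**Relaxations for verification.** Brown et al. (2022) introduced the completely positive formulation of ReLU verification and its SoS relaxations. Zhang et al. (2026) developed solvers for level zero. Closest to Theorem 2, Azuma et al. (2026) proved that an order-two block-sparse SoS relaxation is tight for one-layer verification when the input-sharing graph of the neurons is a matching. Their result relies on sparsity. In our setting all ReLU variables share one weight vector, and tightness comes from their redundancy.

**Other related works.** Reweighting a pseudo-expectation until its second moment has nearly rank one is a technique of Barak, Kothari and Steurer (2017). Their reweighting polynomials have degree growing with the dimension and the accuracy, whereas ours have degree two. The passage from conditions along lines to a measure on hyperplanes has a precedent in Alexander's (1988) work on Hilbert's fourth problem, although we do not use his results.

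## 6 Conclusions and Future Directions

With abundant data, the SoS hierarchy for two-layer ReLU training collapses to level two. The two lower levels can underestimate the training objective by an arbitrarily large factor, however many samples are available.

**Limitations.** These results are structural and do not give a faster training algorithm. A covering radius $h$ requires on the order of $h^{-(d-1)}$ inputs, so Theorem 2 is consistent with NP-hardness. We have not optimized the exponent $1/320$, and (3) is uninformative at practical sample sizes. Bounded inputs with an appended bias coordinate are not admissible, so our results reach them only through added unlabeled points.

**Future work.** The true convergence rate at level two remains open. It would also be useful to know whether a few adaptively chosen unlabeled inputs can close most of the gap on a given dataset.

## Appendix A: Proof of Theorem 2

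Constants in $O(\cdot)$ depend only on $d$. Lemma 1 gives $|\Lambda_{\alpha_i\alpha_j}|\le|x_i||x_j|\operatorname{tr}\Lambda_{uu}$, so zero weights satisfy (1) if $\varepsilon\ge1$ or $\operatorname{tr}\Lambda_{uu}=0$. In proving (1), we may therefore assume $h\le4^{-10}$ and $\operatorname{tr}\Lambda_{uu}>0$.

**Identities.** Let $L$ be a level-two functional for $\Lambda$. Define the following linear forms in $z$:

$$a_i=\frac{\alpha_i}{|x_i|},\quad a_{-i}=\frac{\beta_i}{|x_i|},\quad s_{\pm i}=a_i+a_{-i},\quad u=X^\dagger(\alpha-\beta),\quad \ell_x=x\cdot u,\quad \ell_i=\ell_{\hat x_i}.$$

After rescaling $L$, we may take $N=\sum_{i=1}^n\lambda_is_i$.

Both traces in the constraint are non-negative, so both vanish. The first gives $L(N^2a_ia_{-i})=0$, and hence $L(z_kz_la_ia_{-i})=0$ for all $k,l$. Since $X$ has rank $d$, the second gives $\Lambda_{uu}=L(N^2uu^\top)$ and $L(N^2g^2)=0$ for $g=a_i-a_{-i}-\ell_i$. Thus $L(z_kz_lg^2)=0$. Cauchy–Schwarz for the positive semidefinite form $(f,f')\mapsto L(z_kz_lff')$ now shows that $L$ vanishes on all multiples of $g$. Inside $L$, we may therefore use

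$$a_ia_{-i}=0,\qquad a_i-a_{-i}=\ell_i,\qquad a_i\ell_i=a_i^2,\qquad s_i^2=\ell_i^2.$$

**Seminorms.** Put $\|q\|=L(q^2)^{1/2}$ for quadratic forms and $\|f\|_4=L(f^4)^{1/4}$ for linear forms. Cauchy–Schwarz gives $|L(qq')|\le\|q\|\|q'\|$ and $\|ff'\|\le\|f\|_4\|f'\|_4$, so both are seminorms.

Since $L(N^2|u|^2)>0$ and (1) is homogeneous, we may normalize $L(|u|^4)=1$. Then

$$\|\ell_x\|_4\le|x|,\qquad\|a_i\|_4\le\|s_i\|_4\le1,\qquad\|s_i-s_j\|_4\le|\hat x_i-\hat x_j|.\tag{4}$$

For the first bound, expand $|u|^4$ in an orthonormal basis containing $x/|x|$. The second follows from $\ell_i^4=s_i^4=a_i^4+a_{-i}^4$. For the third, square the identity

$$(\ell_i-\ell_j)^2=(s_i-s_j)^2+4(a_ia_{-j}+a_{-i}a_j)$$

and drop the non-negative terms. Finally, $L((p+q)(p-q))\ge0$ shows that

$$\|q\|\le\|p\|\quad\text{whenever $p+q$ and $p-q$ are sums of squares of linear forms.}\tag{5}$$

**Arbitrary directions.** Choose a measurable odd map $\iota$ from the unit sphere to $\{\pm1,\dots,\pm n\}$ with $|\hat x_{\iota(\theta)}-\theta|\le h$. Put $a(\theta)=a_{\iota(\theta)}$ and $s(x)=|x|\,s_{\iota(x/|x|)}$.

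The first lemma says that ReLUs with no common active region have a small product.

**Lemma 2.** *Let $x,y,w,w'$ be vertices of a regular $2m$-gon inscribed in a great circle, with $0\in\operatorname{conv}\{x,y,w\}$. Then*
$$0\le L\big(a(x)a(y)a(w)a(w')\big)\le3mh.$$

*Proof.* If two of the vertices are opposite, the value is zero. Otherwise, the origin is interior to the triangle $xyw$, and the cones spanned by pairs of its vertices cover the plane. After permuting $x,y,w$, both $-w$ and $-w'$ lie in the cone spanned by $x$ and $y$.

Write $-w=bx+b'y$, where $0\le b,b'\le1/\sin(\pi/m)\le m$. Inside $L$,

$$a(x)a(y)a(w)\big(a(w)+b\,a(x)+b'a(y)\big)=a(x)a(y)a(w)\,\ell_e,$$

where $e=\hat x_{\iota(w)}+b\hat x_{\iota(x)}+b'\hat x_{\iota(y)}$ has norm at most $3mh$. Each term on the left has non-negative value, so (4) gives $L(a(x)a(y)a(w)^2)\le3mh$. The same holds for $w'$. Cauchy–Schwarz for $(f,f')\mapsto L(a(x)a(y)ff')$ finishes the proof. ∎

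**Lemma 3 (Planar identities).** *Let $\mu$ be a finite signed measure on pairs of points of one great circle. Suppose that a symmetric matrix $H$ satisfies $\int|x\cdot w||y\cdot w|\,d\mu(x,y)=w^\top Hw$ for all $w\in\mathbb R^d$. Then*

$$\Big\|\int s(x)s(y)\,d\mu(x,y)-u^\top Hu\Big\|=O(h^{1/20})\,\|\mu\|.$$

*Proof.* The range of $H$ lies in the plane of the circle, and its eigenvalues are at most $\|\mu\|$ in absolute value. Also $\|\ell_e^2-s(e)^2\|\le2h$ for unit $e$. By subtracting two point masses from $\mu$ and rescaling, we may assume $H=0$ and $\|\mu\|\le1$.

Let $m=\lfloor h^{-1/10}\rfloor\ge4$ and $\tau=\pi/m$. Let $\theta_j$ be the point of the circle at angle $j\tau$, so that $s(\theta_j)$ has period $m$ in $j$. Move the mass of $\mu$ to the nearest pairs $(\theta_j,\theta_l)$ and symmetrize. By (4), this changes the integral by $O(1/m)$ in seminorm. The result is a form

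$$Q=\sum_{j,l\bmod m}\mu_{jl}\,s(\theta_j)s(\theta_l),\qquad\sum|\mu_{jl}|\le1,$$

for which $q(w):=\sum\mu_{jl}|\theta_j\cdot w||\theta_l\cdot w|=O(|w|^2/m)$.

*Change of basis.* For a function $f$ on the circle, let

$$\Delta_jf=\frac{f(\theta_{j-1})-2\cos\tau\,f(\theta_j)+f(\theta_{j+1})}{\sin\tau}.$$

This operator annihilates linear functions. Put $D_j=\frac12\Delta_js$. By (4), $\|D_j\|_4=O(1)$.

Let $\omega_l$ be the point at angle $l\tau+\pi/2$. Applied to $\theta\mapsto|\theta\cdot\omega_l|$, the operator $\frac12\Delta_j$ gives $1$ if $j\equiv l\pmod m$ and $0$ otherwise. Hence $s(\theta_j)=\sum_{l\bmod m}|\theta_j\cdot\omega_l|D_l$. It follows that $Q=\sum c_{jl}D_jD_l$, with symmetric coefficients satisfying $|c_{jl}|\le1$.

Each function $w\mapsto|\theta_k\cdot w|$ is linear on the cone spanned by $\omega_j$ and $\omega_{j+1}$. Therefore

$$q(\omega_j)=c_{jj},\qquad q(\omega_j+\omega_{j+1})=c_{jj}+2c_{j,j+1}+c_{j+1,j+1}.$$

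So $c_{jl}=O(1/m)$ whenever $j$ and $l$ are equal or adjacent modulo $m$.

*Non-adjacent terms.* Let $2\le l-j\le m-2$. In $\|\cdot\|_4$, the form $D_j$ is within $O(mh)$ of both $\Delta_ja$ and $\Delta_{j+m}a$. Thus

$$\|D_jD_l\|^2=L\big(\Delta_ja\,\Delta_{j+m}a\,\Delta_la\,\Delta_{l+m}a\big)+O(mh).$$

The product expands into 81 terms $a(\theta_t)a(-\theta_{t'})a(\theta_k)a(-\theta_{k'})$ with coefficients $O(m^4)$. Here $t,t'$ are within $1$ of $j$, and $k,k'$ are within $1$ of $l$.

If $t\le t'$, then $t\le t'\le k\le t+m$, so $0\in\operatorname{conv}\{\theta_t,-\theta_{t'},\theta_k\}$. Otherwise, in the same way, $0\in\operatorname{conv}\{-\theta_{t'},\theta_t,-\theta_{k'}\}$. Lemma 2 gives $\|D_jD_l\|^2=O(m^5h)$. The non-adjacent terms of $Q$ therefore have total seminorm $O(m^{9/2}h^{1/2})=O(h^{1/20})$.

*Remaining terms.* We have

$$\Big\|\sum_jD_j^2\Big\|^2=\sum_{j,l}\|D_jD_l\|^2=O(m+m^7h)=O(m).$$

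Apply (5) with $p=O(1/m)\sum_jD_j^2$. The sum of the equal and adjacent terms of $Q$ then has seminorm $O(m^{-1/2})=O(h^{1/20})$. ∎

The next lemma passes from planes to $\mathbb R^d$. From now on, $\eta=h^{1/80}$.

**Lemma 4 (Localization).** *There are sums of squares of linear forms $p_1,\dots,p_n$ such that every entry of $\sum_kp_k\hat x_k\hat x_k^\top-uu^\top$ has seminorm $O(\eta)$.*

*Proof.* Let $g(x)=e^{-|x|^2/2}$. Since $s$ is even, $f_\xi=\int g(x)s(x)e^{\mathrm i\xi\cdot x}dx$ is a real linear form, and it is even in $\xi$. Define

$$G=\int\xi\xi^\top|\xi|^2e^{-\eta^2|\xi|^2}f_\xi^2\,d\xi=\iint g(x)g(y)B(x-y)\,s(x)s(y)\,dx\,dy,$$

where $B$ is the Fourier transform of $\xi\xi^\top|\xi|^2e^{-\eta^2|\xi|^2}$. By scaling, $\int\|B\|_F=O(\eta^{-4})$. Since $B$ is the Hessian of a radial function, it has the form $B(x)=b_0(|x|)I_d+b_1(|x|)xx^\top$. Let $G^0(w)$ be the same integral as $G$, with $|x\cdot w|$ in place of $s(x)$.

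*Reduction to planes.* For linearly independent $x,y$, let $R_\phi$ rotate their plane, oriented from $x$ to $y$, by the angle $\phi$. The map $(x,y)\mapsto(R_\phi x,R_\phi y)$ commutes with the orthogonal group and preserves each of its orbits. Each orbit has a unique invariant probability measure, so the map preserves Lebesgue measure. We may therefore average the integrands of $G$ and $G^0$ over $\phi$.

The entries of $B(R_\phi(x-y))$ are linear combinations of $1$ and $e^{\pm2\mathrm i\phi}$. Let the projection of $w$ on the plane have polar coordinates $(\varrho,t)$. Substituting $\phi\mapsto\phi+t$ shows that each entry of

$$\frac1{2\pi}\int_0^{2\pi}B(R_\phi(x-y))\,|R_\phi x\cdot w|\,|R_\phi y\cdot w|\,d\phi$$

is a linear combination of $\varrho^2$ and $\varrho^2e^{\pm2\mathrm it}$. Each entry is thus a quadratic form in $w$, and Lemma 3 applies with $\|\mu\|\le|x||y|\,\|B(x-y)\|_F$. Integrating over $x$ and $y$, we find that the entries of $G^0$ are quadratic forms and that, entrywise in seminorm,

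$$G=G^0(u)+O(h^{1/20}\eta^{-4})=G^0(u)+O(1).\tag{6}$$

*Evaluating $G^0$.* Orthogonal equivariance gives $G^0(w)=b\,ww^\top+b'(|w|^2I_d-ww^\top)$, where $b=G^0_{11}(e_1)$ and $b'=G^0_{22}(e_1)$. The Fourier transform of $g(x)|x\cdot e_1|$ is a constant times

$$F(\xi_1)\,e^{-(\xi_2^2+\dots+\xi_d^2)/2},\qquad F(t)=2\int_0^\infty xe^{-x^2/2}\cos(tx)\,dx.$$

Integration by parts gives $F(t)=-2t^{-2}+O(t^{-4})$ as $|t|\to\infty$. Hence, with positive constants depending on $d$,

$$0\le b'\le C\int(1+t^2)F(t)^2dt=O(1),\qquad b\ge c\int t^4F(t)^2e^{-\eta^2t^2}dt\ge c'/\eta.$$

By (6), $G/b=uu^\top+O(\eta)$.

Finally, let $p_k$ be the integral of $b^{-1}|\xi|^4e^{-\eta^2|\xi|^2}f_\xi^2$ over the set where $\iota(\xi/|\xi|)=\pm k$. This is a positive semidefinite quadratic form, hence a sum of squares. Moreover, $\|\sum_kp_k\|=\|\operatorname{tr}G\|/b=O(1)$. By (5), replacing $\xi\xi^\top/|\xi|^2$ with $\hat x_k\hat x_k^\top$ changes each entry of $G/b$ by $O(h)$. ∎

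*Proof of Theorem 2.*

**Step 1: each piece is nearly two neurons.** Put

$$t_k^2=L(p_k|u|^2),\qquad e_k^2=t_k^2-L(p_k\ell_k^2),\qquad m_{\pm k}=L(p_ka_{\pm k}^2).$$

Then $m_k+m_{-k}=t_k^2-e_k^2$. By Lemma 4, both $\sum_kt_k^2$ and $\sum_kL(p_k\ell_k^2)$ equal $1+O(\eta)$. Hence $\sum_ke_k^2=O(\eta)$ and $\sum_ke_kt_k=O(\sqrt\eta)$.

Fix $k$, and give the linear forms the inner product $L(p_kff')$, modulo its null space. Lemma 1 applies with $Ux=\ell_x$, so $a_i=\Pi_K(U\hat x_i)$ for a self-dual cone $K$. The Frobenius norm of $U$ is $t_k$, and that of its restriction to $\hat x_k^\perp$ is $e_k$. By non-expansiveness, $a_i$ is within $e_k$ of

$$\Pi_K\big((\hat x_i\cdot\hat x_k)U\hat x_k\big)=(\hat x_i\cdot\hat x_k)_+a_k+(\hat x_i\cdot\hat x_{-k})_+a_{-k}.$$

Both vectors have norm at most $t_k$, so this substitution changes $L(p_ka_ia_j)$ by at most $2e_kt_k$.

Let $\nu=\sum_{1\le|k|\le n}m_k\delta_{\hat x_k}$. For an even function $\varphi$ on the sphere with $|\varphi|\le1$, put $J\varphi=\sum_{k=1}^n\varphi(\hat x_k)p_k$. Summing over $k$ gives, for all signed indices $i,j$,

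$$L(J\varphi\;a_ia_j)=\int\varphi(\theta)(\hat x_i\cdot\theta)_+(\hat x_j\cdot\theta)_+\,d\nu+O(\sqrt\eta),\qquad L(J\varphi\;|u|^2)=\int\varphi\,d\nu+O(\eta).\tag{7}$$

**Step 2: the pieces reconstruct $N^2$.** Lemma 4 gives $J1=|u|^2+O(\eta)$, and (5) gives $\|J\varphi\|\le\|J1\|=O(1)$. Fix $i,j$, and take $\varphi(\theta)=|\hat x_i\cdot\theta||\hat x_j\cdot\theta|$. We estimate the three terms of $\|s_is_j-J\varphi\|^2$.

- Since $L(p_kp_l)\ge0$, the AM–GM inequality and (7) give $\|J\varphi\|^2\le L(J(\varphi^2)\,J1)=\int\varphi^2d\nu+O(\eta)$.
- Summing (7) over the signs of $i$ and $j$ gives $L(J\varphi\;s_is_j)=\int\varphi^2d\nu+O(\sqrt\eta)$.
- By Lemma 4, $\ell_i^2=J((\hat x_i\cdot\theta)^2)+O(\eta)$. So (7) gives $\|s_is_j\|^2=L(\ell_i^2s_j^2)=\int\varphi^2d\nu+O(\sqrt\eta)$.

Thus $\|s_is_j-J\varphi\|=O(\eta^{1/4})$. Averaging with weights $\lambda_i\lambda_j$ yields

$$\|N^2-J(\bar N^2)\|=O(\eta^{1/4}),\qquad\text{where }\bar N(\theta)=\sum_{i=1}^n\lambda_i|\hat x_i\cdot\theta|.$$

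Define the $2n$ weights $w_k=\sqrt{m_k}\,\bar N(\hat x_k)\,\hat x_k$ for $1\le|k|\le n$. By (7),

$$\frac{\Lambda_{\alpha_i\alpha_j}}{|x_i||x_j|}=\sum_k(\hat x_i\cdot w_k)_+(\hat x_j\cdot w_k)_++O(\eta^{1/4}),\qquad\operatorname{tr}\Lambda_{uu}=\sum_k|w_k|^2+O(\eta^{1/4}).$$

If necessary, shrink all $w_k$ by a common factor so that $\sum_k|w_k|^2\le\operatorname{tr}\Lambda_{uu}$. This adds an error of $O(\eta^{1/4})$.

**Step 3: relative error.** Let $\Sigma=L(|u|^2uu^\top)$, which is positive semidefinite with trace one. The forms $s_is_j\pm\ell_i\ell_j$ are non-negative combinations of products $a_ka_l$. Therefore

$$L(|u|^2s_is_j)\ge|\hat x_i^\top\Sigma\hat x_j|\ge(\hat x_i\cdot\hat x_j)\,\hat x_i^\top\Sigma\hat x_j.$$

Averaging gives $\operatorname{tr}\Lambda_{uu}\ge\operatorname{tr}\big(\Sigma(\sum_i\lambda_i\hat x_i\hat x_i^\top)^2\big)\ge\kappa^2$. Since $\eta^{1/4}=h^{1/320}$, this proves (1).

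**Step 4: output weights.** Let $A$ be the matrix with entries $(x_i\cdot w_k)_+$ for $i\in I$, and let $\sigma^2=\varepsilon\|X_I\|_F^2\operatorname{tr}\Lambda_{uu}$. A Gram factorization of $\Lambda$ gives $\Lambda_{\alpha_I\alpha_I}=FF^\top$ and $\Lambda_{\alpha_Iv}=FV$, with $\|V\|_F^2=\operatorname{tr}\Lambda_{vv}$.

By (1), $FF^\top\preceq AA^\top+\sigma^2\,\mathrm{Id}$. Hence $F=[A\ \ \sigma\,\mathrm{Id}]\,R$ for a contraction $R$, and

$$\Lambda_{\alpha_Iv}=AV_1+\sigma V_2,\qquad\|V_1\|_F^2+\|V_2\|_F^2\le\operatorname{tr}\Lambda_{vv}.$$

Taking $V_1$ as the output weights proves (2).

Finally, let $S$ be the objective value of $\Lambda$. Since $\Lambda=0$ is feasible, it suffices to consider $S\le\|Y\|_F^2$. Then $\rho\le S/\gamma\le\sqrt S\,\|Y\|_F/\gamma$. By (2), $\mathrm{OPT}\le(\sqrt S+\sqrt\varepsilon\rho\|X_I\|_F)^2$, which gives (3). ∎

## Appendix B: Proof of Theorem 3

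For a teacher $\psi$, let $\mathcal B(\psi)>0$ be the infimum of $\|\mu\|$ over all $\mu$ with $\psi_\mu=\psi$ $P$-almost surely. A network of penalty $\rho$ equals some $\psi_\mu$ with $\|\mu\|\le\rho$. Conversely, $\psi_\mu$ is an infinite-width network of penalty $\|\mu\|$. Thus $\mathrm{OPT}\le\gamma\mathcal B(\psi)$ almost surely.

**Lemma 5.** *Almost surely, both $\mathrm{SDP}_2$ and $\mathrm{OPT}$ converge to $\gamma\mathcal B(\psi)$.*

*Proof.* Take level-two solutions within $1/n$ of optimal. Their losses and their penalties $\rho_n$ are bounded. Almost surely, $\varepsilon\to0$ and $\|X\|_F^2/n$ is bounded. So (2) provides measures $\mu_n$ with $\|\mu_n\|\le\rho_n$ and

$$\frac1n\sum_i|\psi_{\mu_n}(x_i)-\psi(x_i)|^2\to0.$$

Pass to a subsequence along which $\rho_n$ tends to its lower limit and $\mu_n$ converges weakly to some $\mu$. The functions $\psi_{\mu_n}$ are uniformly Lipschitz, so they converge to $\psi_\mu$ uniformly on the sphere. Almost surely, the measures $\frac1n\sum_i|x_i|^2\delta_{\hat x_i}$ converge weakly to their mean. It follows that $\int|\psi_\mu-\psi|^2dP=0$.

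Hence $\liminf\rho_n\ge\|\mu\|\ge\mathcal B(\psi)$. Since $\mathrm{SDP}_2\le\mathrm{OPT}\le\gamma\mathcal B(\psi)$, the lemma follows. ∎

Write the first two coordinates of $x$ as $\varrho(\cos t,\sin t)$. Put $\psi_k(x)=\varrho\cos2kt$ and $\sigma(t)=(\sin t)_+$.

**Lemma 6.** *The function $\psi_k$ is a teacher, and $\mathcal B(\psi_k)=8k^2-2$.*

*Proof.* The identity

$$\cos2kt=\frac{1-4k^2}{2}\int_0^{2\pi}\sigma(\phi-t)\cos2k\phi\,d\phi$$

gives a representing measure of total variation $8k^2-2$.

Conversely, suppose $\psi_\mu=\psi_k$ almost surely. Write $\psi_\mu(x)=e(x)+b\cdot x$, where $e(x)=\frac12\int|x\cdot\theta|\,d\mu$. By admissibility and continuity, for every $x$ the two functions agree at $x$ or at $-x$. Since $e$ and $\psi_k$ are even, $|e-\psi_k|=|b\cdot x|$ everywhere.

Restrict to the unit circle in the first two coordinates. Choose an open half-circle on which $b\cdot x$ is positive or identically zero. There $e-\psi_k=\pm b\cdot x$ with a constant sign, so $e''+e=(1-4k^2)\cos2kt$. This has total variation $8k^2-2$ on the half-circle. On the other hand, $\partial_t^2+1$ maps each $\frac12|x\cdot\theta|$ to a measure of mass at most one there. Hence $\|\mu\|\ge8k^2-2$. ∎

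We now construct third moments that level one accepts. Let $S(t)=\sin^4t$ and $g_\zeta(t)=S(t-\zeta)\cos2kt$. Let $\mathcal T=\{1,\cos2t,\sin2t,\cos4t,\sin4t\}$. The third moments of a uniformly distributed planar neuron are proportional to

$$T_0(t,t',\zeta)=\int_0^{2\pi}\sigma(\phi-t)\sigma(\phi-t')\sigma(\phi-\zeta)\,d\phi.$$

**Lemma 7.** *For $k\ge2$, there is a symmetric function $T_1\ge0$ of three angles with the following properties. It is $\pi$-periodic in each argument, and it vanishes when two arguments coincide. With an absolute constant $c>0$, the function $T=T_0+T_1$ satisfies, in the positive semidefinite order on kernels,*

$$T(\cdot,\cdot,\zeta)\ \succeq\ \frac{c}{k^2\log k}\;g_\zeta\otimes g_\zeta\qquad\text{for every }\zeta.$$

*Proof.* Let $\omega(t)=\sin^2t-k^{-2}\sin^2kt$. It is non-negative because $|\sin kt|\le k|\sin t|$. Let $W$ be the sum of $\omega(t-t')S(t-\zeta)S(t'-\zeta)$ over the three cyclic permutations of the arguments. We take $T_1=\delta W$ for a small $\delta>0$. All properties except the kernel inequality are immediate.

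Expand $\omega(t-t')$ and $S(t-t')$ in cosines. This gives

$$W(t,t',0)=\frac1{2k^2}\cos\big(2k(t-t')\big)S(t)S(t')+R(t,t'),$$

where $R$ is a combination of boundedly many products $f(t)\tilde f(t')$, with bounded coefficients. Each factor has the form $S\chi$ or $\omega\chi$ with $\chi\in\mathcal T$.

Every such $f$ is $\pi$-periodic and has $f(0)=f'(0)=0$. Two integrations by parts give

$$f(t)=\int_0^\pi\sigma(\phi-t)\,(f''+f)(\phi)\,d\phi.$$

Here the integrand is supported on $[t,\pi]$ for $t\in[0,\pi]$, and on $[0,t-\pi]$ for $t\in[\pi,2\pi]$.

We have $|\omega|\le\sin^2t$, $|\omega'|\le4|\sin t|$ and $\omega''=4\sin^2kt-4\sin^2t$. Hence $|f''+f|=O(\min\{1,k|\sin t|\})$. By Cauchy–Schwarz,

$$f\otimes f\ \preceq\ \Big(\int_0^\pi\frac{(f''+f)^2(\phi)}{\sin\phi}\,d\phi\Big)\,T_0(\cdot,\cdot,0)\ \preceq\ O(\log k)\,T_0(\cdot,\cdot,0).$$

Thus $T_0(\cdot,\cdot,0)+\delta R\succeq0$ for $\delta=2c/\log k$ with $c$ small enough. The function $T$ is invariant under a common shift of its arguments, so

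$$T(t,t',\zeta)\ \succeq\ \frac{\delta}{2k^2}\cos\big(2k(t-t')\big)S(t-\zeta)S(t'-\zeta).$$

Expanding the cosine and dropping the product of sines, which is positive semidefinite, proves the lemma. ∎

*Proof of Theorem 3.* Part 1 follows from Lemma 5, since $\mathrm{AR}_r$ is non-decreasing in $r$.

For part 2, let $(\varrho_i,t_i)$ be the planar polar coordinates of $x_i$. Assign them to the variable $z_i=\alpha_i$, and assign $(\varrho_{n+i},t_{n+i})=(\varrho_i,t_i+\pi)$ to $z_{n+i}=\beta_i$. For large $n$, define

$$L(z_iz_jz_l)=\frac{\varrho_i\varrho_j\varrho_l\,T(t_i,t_j,t_l)}{\varrho_1+\dots+\varrho_{2n}}.$$

By Lemma 7, this symmetric tensor has non-negative entries and positive semidefinite slices. So $L$ is a level-one functional. We have $L(Nz_iz_j)=\varrho_i\varrho_jK(t_i,t_j)$, where

$$K(t,t')=\int T(t,t',\zeta)\,d\pi_n(\zeta)$$

and $\pi_n$ is the probability measure with weights proportional to $\varrho_l$ at the angles $t_l$.

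*Feasibility.* Write $K(t,t')=\langle A_t,A_{t'}\rangle$ in a Hilbert space spanned by the vectors $A_t$. Since $K(t,t+\pi)=0$, the vectors $A_t$ and $A_{t+\pi}$ are orthogonal. Since $T_1$ is $\pi$-periodic,

$$\langle A_t-A_{t+\pi},A_{t'}\rangle=\iint\sin(\phi-t)\,\sigma(\phi-t')\,\sigma(\phi-\zeta)\,d\phi\,d\pi_n(\zeta).$$

It follows that $A_t-A_{t+\pi}=U_1\cos t+U_2\sin t$, with $|U_1|^2+|U_2|^2=\int_0^{2\pi}\sigma=2$. For any vector $V$, the Gram matrix of the vectors $\varrho_iA_{t_i}$, the $d$ vectors $U_1,U_2,0,\dots,0$, and $V$ is therefore feasible at level one.

*Fitting the labels.* The Gram matrix of $\mathcal T$ in $L^2(\pi_n)$ converges almost surely. Its limit is the Gram matrix for a measure of full support on the circle, so it is invertible. For large $n$, there is thus a function $v$ that has $\pi_n$-mean $8/3$, is orthogonal to the other four elements of $\mathcal T$, and satisfies $\int v^2d\pi_n=O_P(1)$. Here $O_P$ hides a constant depending only on $P$.

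Since $S(t)=\frac38-\frac12\cos2t+\frac18\cos4t$, we obtain

$$\cos2kt=\int v(\zeta)\,g_\zeta(t)\,d\pi_n(\zeta).$$

By Cauchy–Schwarz and Lemma 7, the kernel $\cos2kt\,\cos2kt'$ is dominated by $O_P(k^2\log k)\,K$. Hence some $V$ with $|V|=O_P(k\sqrt{\log k})$ satisfies $\langle V,A_t\rangle=\cos2kt$ for all $t$. With this $V$, the loss is zero.

Multiplying the vectors $A_t,U_1,U_2$ by a positive number and dividing $V$ by it preserves feasibility and the outputs. The best such number gives the penalty $\sqrt2\,|V|$. So $\mathrm{SDP}_0\le\mathrm{SDP}_1=O_P(\gamma k\sqrt{\log k})$ for all large $n$. By Lemmas 5 and 6, $\mathrm{OPT}\to\gamma(8k^2-2)$. This proves part 2. ∎
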